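# Long Lifetimes Stabilize Bandit Games with Negative Externalities under Rounded Index Policies

Claude

*Autonomous unpublished manuscript*

In a mean field multi-armed bandit game, agents run algorithms designed for stationary rewards, although their own choices keep changing those rewards. Gummadi, Johari, Schmit and Yu proved convergence to a steady state when lifetimes are short or interaction is weak, and asked what happens under negative externalities beyond that regime. We prove convergence for long lifetimes, with any number of arms and any Lipschitz negative externality, however strong. Agents use an index that depends on an arm's own record, such as the Gittins index or an upper confidence bound with a fixed confidence level. The index is randomly rounded to a grid, which may be arbitrarily fine.

The steady state is unique for every lifetime. For a fixed index and grid, nondegenerate success probabilities, and all sufficiently long lifetimes, it attracts every initial condition, and the mean field model approximates large finite systems uniformly in time. A quantitative version needs no nondegeneracy and lets the index and grid depend on the lifetime, within polynomial limits. It shows that every trajectory enters, and never leaves, a polynomially small neighborhood of the steady state profile. That version is false without rounding.

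Key words: Multi-armed bandits; Mean field games; Index policies; Congestion; Global convergence

---

## 1. Introduction

A device choosing a wireless channel may treat its problem as a stationary bandit. When many devices do so, each one's learning changes the congestion seen by the others. Whether the assumption of stationarity eventually becomes correct is the question behind the model of Gummadi, Johari, Schmit and Yu [10].

In that model an agent survives each period with probability $\beta$, and rewards are $L$-Lipschitz in the load on an arm. The convergence and approximation theorems of [10] require $\beta(1+L)<1$. Equivalently, the mean lifetime $T=1/(1-\beta)$ must be less than $1+1/L$, so for $L\ge1$ an agent has no time to learn. The simulations in [10] suggest that negative externalities give convergence far outside this range, and a proof is left open.

We establish convergence at the other end of the range of lifetimes, for index policies with random rounding. Such a policy always selects an arm whose index is within $2/K$ of the largest, where $K$ is the number of grid cells. Throughout, rewards are Lipschitz and nonincreasing in the load. The index is monotone in the number of wins, and is within $O(N^{-1/2})$ of the empirical mean after $N$ pulls.

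1. *Uniqueness and convergence.* The mean field steady state (MFSS) is unique for every $\beta$ (Proposition 1). Now fix $K$ and an index that is Lipschitz in the empirical mean, and assume a mild condition excluding success probabilities 0 and 1. For all $\beta$ close enough to one, the dynamics converge to the MFSS from every initial condition (Theorem 1). Neither $L$ nor the number of arms is restricted, and rewards need not be separable in type and load.

2. *Policies tuned to the lifetime.* Let the exploration bonus and $K$ grow no faster than a small power of $T$. Then every trajectory eventually stays polynomially close to the MFSS profile, for every type distribution (Theorem 2). With optimistic indices, $K\to\infty$ and strictly decreasing rewards, the profile approaches the Wardrop equilibrium of the game with full information (Corollary 1).

3. *Approximation.* Both convergence statements carry over to large finite populations, uniformly in time (Theorem 3).

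The obstacle is memory. An agent judges an arm by its whole record, so she reacts to congestion with a delay that can be as long as her life. Strong negative feedback with long delays ordinarily produces oscillation. Our main observation is a maximum principle that rules this out. Take a load level slightly above the lowest that an arm has had. Almost no agent joins the arm while its load is above that level and then leaves while its load is below it. Newborn agents therefore push the lowest load upward. This continues until the lowest loads of the arms sum to nearly one, which leaves no room for fluctuation.

Section 2 reviews earlier work. Sections 3 and 4 give the model and examples, including a cycle for an unrounded index. Sections 5, 6 and 7 treat uniqueness, convergence and finite populations. Supporting proofs are in the appendix.

## 2. Related work

Three lines of research are relevant. The first concerns mean field bandit games. Besides the contraction theorem, [10] proves uniqueness, but not convergence, for decreasing rewards under a sensitivity hypothesis on the policy. Wang and Jia [15] treat continuous rewards. Like Cominetti, Melo and Sorin [4], they obtain uniqueness from a contraction condition that limits the strength of interaction.

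The second concerns algorithms built for changing environments. No-regret play approaches equilibrium in nonatomic congestion games in a time-averaged sense [3], and the actual play converges for certain algorithms [12]. Yardim, Cayci and He [17] give guarantees for regularized learning in monotone mean field games with bandit feedback. Index policies have neither the adversarial regret bounds nor the gradient structure used there.

The third is steady-state learning in economics, starting with Fudenberg and Levine [8]. Fudenberg and He [7] recently showed that the stationary flows of patient, long-lived Bayesian agents in congestion networks approach Wardrop equilibrium. That result describes steady states, whereas our subject is whether the population reaches one. Accordingly, what is new in Corollary 1 is that it applies to all trajectories.

We borrow several tools. Describing an index policy by running minima follows Weber [16]. Comparing Gittins agents on outcomes drawn in advance appears in [6]. The last step of Theorem 1 uses gross substitutes, as in the stability theory of markets [1], and the argument of Crandall and Tartar [5] for order-preserving maps.

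## 3. Model

We use the model of [10], and allow the reward function to depend on the arm. The norm $\|\cdot\|$ is the $\ell^1$ norm.

**Arms, types and rewards.** There are $n$ arms. Each agent has a type $\theta$, unknown to her, with law $W$. If she pulls arm $i$ when a fraction $x$ of the population does so, she wins with probability $Q_i(\theta,x)$. We always assume that $Q_i(\theta,\cdot)$ is *nonincreasing and $L$-Lipschitz*. We extend it to $\mathbb R$ by making it constant on each side of $[0,1]$.

**Indices.** An arm with $w$ wins in $N$ pulls has index $I(w,N)\in[0,1]$. We always assume the first two conditions below. The third is needed only for exact convergence.

- **I1** $I(w,N)$ is nondecreasing in $w$.
- **I2** For some $A\ge1$, $|I(w,N)-w/N|\le\sqrt{A/N}$ for all $N\ge1$.
- **I3** For some $B$, $I(w+1,N)-I(w,N)\le B/N$ for all $w<N$.

**Policies.** Fix an integer $K\ge1$. At birth an agent draws independent *thresholds* $\lambda_{i,k}$, uniform on $((k-1)/K,k/K]$, for $1\le i\le n$ and $1\le k\le K$. When arm $i$ has index $I$, its rounded index is
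$$K^{-1}\#\{1\le k\le K:\lambda_{i,k}\le I\}.$$
This is ordinary unbiased stochastic rounding, with the coins tossed once. The agent pulls the arm with the largest rounded index, breaking ties toward the lowest label. Thus policies vary across agents, in the spirit of [10, Appendix B]. Agents never reset their statistics or commit to an arm at a prescribed age.

**Regeneration.** After each period an agent is replaced, independently with probability $1-\beta=1/T$, by a newborn with a fresh type, fresh thresholds and no history.

**System dynamics.** Let $\mu_t$ be the joint law of type, thresholds, and win and loss counts at time $t$. The *population profile* $f_t$ is the law of the arm chosen under $\mu_t$. We obtain $\mu_{t+1}$ by one pull with success probabilities $Q_i(\theta,f_t(i))$, followed by regeneration. The initial law $\mu_0$ is arbitrary. An MFSS is a fixed point of this map.

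## 4. Examples

### 4.1. Indices

The upper confidence bound (UCB)
$$I(w,N)=\min\{1,\ w/N+\sqrt{A/N}\},\qquad I(0,0)=1,$$
satisfies I1–I3 with $B=1$. The choice $A=\log T$ tunes it to the lifetime.

The Gittins index [9] for a uniform prior and discount factor $\delta$ satisfies I1–I3 with $A=4+4\log\frac1{1-\delta}$ and $B=1+(1-\delta)^{-2}$; see Appendix A.4. The choice $\delta=\beta$ corresponds to maximizing lifetime reward in a stationary environment.

### 4.2. A cycle without rounding

Identical deterministic learners can move in lockstep, as is familiar from multi-player bandits [2]. Regeneration does not prevent this.

Take two arms, with $Q_1(x)=\min\{1,3(1-x)\}$ and $Q_2=0$. Let $I(w,N)=(w+A)/(N+A)$ for an integer $A\ge1$; this index satisfies I1–I3. Without rounding, an agent with $w$ wins and with $l_i$ losses on arm $i$ chooses arm 1 exactly when $Al_1\le(w+A)l_2$. Suppose that everyone is newborn at time 0, and that $\beta\ge1/2$.

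Assume inductively that arm 1 has lost at all even times and won at all odd times. An agent born at an even time never wins, and alternates between arm 1 at even times and arm 2 at odd times. An agent born at an odd time wins once and follows the same alternation until $l_2=A$. She then stays on arm 1 forever, since $l_1\le w+A$ from then on.

Hence $f_t(1)=1$ at even times, and $f_t(1)\le1/(1+\beta)\le2/3$ at odd times. This closes the induction, and the oscillation persists however long agents live.

## 5. Mean field steady state: Uniqueness

We first give a description of the policy that is used in every proof.

**Stages.** List the $J=nK+1$ *stages*
$$(K,1),\dots,(K,n),(K-1,1),\dots,(1,n),(0,1),$$
and put $\lambda_{1,0}=-\infty$. In stage $(k,i)$ the agent pulls arm $i$ as long as its index is at least $\lambda_{i,k}$. Otherwise she moves to the next stage at once, so a stage may be empty.

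This procedure is the rounded policy, from any initial counts. Indeed, during stage $(k,i)$ the rounded index is at most $(k-1)/K$ for arms $j<i$, at most $k/K$ for arms $j>i$, and at least $k/K$ for arm $i$. In particular, an agent who never regenerates has a *final stage* and a *final arm*.

**Coupling.** An *environment* is a deterministic sequence of load vectors. It is *frozen at $x$* if it is constantly $x$. Give a newborn independent uniform variables $U_{j,N}$, and let her $N$th pull of arm $j$ win if $U_{j,N}$ is at most its success probability. Let $I_j(N)$ be the resulting index after $N$ pulls. Write $I_j^p(N)$ for this path when every success probability equals $p$.

Put $\nu_{j,k}=\inf\{N:I_j(N)<\lambda_{j,k}\}$. Stage $\sigma$ ends at age
$$\tau_\sigma=\sum_j\nu_{j,k_j},\tag{1}$$
where $(k_j,j)$ is the last stage of arm $j$ up to and including $\sigma$, and arms with no such stage are omitted. The final stage is the first with $\nu_{j,k}=\infty$.

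By I1, if the success probabilities of arm $j$ lie in $[p^-,p^+]$, then $I_j^{p^-}\le I_j\le I_j^{p^+}$. (Pulls that are never made can be assigned any probability in this range.) The times $\nu$ and $\tau$ inherit these comparisons.

Finally, let $D(x)$ be the law of the final arm of a newborn in the environment frozen at $x\in\mathbb R^n$. Raising $x_j$ can only lower the times $\nu_{j,k}$, so
$$\sum_iD_i(x)=1,\qquad D_i(x)\text{ is nondecreasing in }x_j\text{ for }j\ne i.\tag{2}$$

**PROPOSITION 1.** *For every $\beta\in(0,1)$ there is exactly one MFSS $\mu^*$.*

*Proof.* Let $F(x)$ be the law of the arm pulled, in the environment frozen at $x$, at an independent age $a$ with $\mathbb P(a=u)=(1-\beta)\beta^u$. Steady states correspond to fixed points of $F$ in the simplex. Since $F$ is continuous, Brouwer's theorem gives one, as in [10].

Suppose that $x\ne x'$ are fixed points, and let $S=\{j:x_j<x'_j\}$. Passing from $x'$ to $x$ weakly raises $\nu_{j,k}$ for $j\in S$ and weakly lowers it for $j\notin S$. Suppose that under $x'$ the $r$th pull in $S$ occurs in stage $\sigma$. Under $x$, the agent makes no more pulls outside $S$ through stage $\sigma$, and she cannot pass $\sigma$ before her $r$th pull in $S$. So the age $a_r$ of that pull is no larger under $x$.

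Since $\sum_{j\in S}F_j=(1-\beta)\mathbb E\sum_r\beta^{a_r}$, we get $\sum_{j\in S}x_j\ge\sum_{j\in S}x'_j$, a contradiction. □

We write $f^*$ for the profile of $\mu^*$.

## 6. Mean field steady state: Convergence

**THEOREM 1.** *Fix $K$ and an index satisfying I1–I3. Suppose that for every arm $i$,*
$$Q_i(\theta,1)>0\quad W\text{-a.s.},\qquad \int(1-Q_i(\theta,0))^{-1/2}\,dW<\infty.\tag{3}$$
*Then there is $\beta_0<1$, depending on the game and the policy, such that for every $\beta\in[\beta_0,1)$,*
$$\lim_{t\to\infty}\ \sup_{\mu_0}\ d_{TV}(\mu_t,\mu^*)=0.$$

Condition (3) holds for $Q_i=\theta_i/(1+Lx)$, for every $L$, whenever each $\theta_i$ has a bounded density on $[0,1]$. This includes the rewards and types in the negative externality experiments of [10].

The global part of the proof is the following estimate, which needs neither I3 nor (3). We have not tried to optimize its exponents.

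**THEOREM 2.** *There is an absolute constant $R_0$ with the following property. Let $R\ge\max\{R_0,n,K,L,A\}$ be an integer, and suppose that $T\ge R^{2^{n+10}}$. Then for every $W$ and every $\mu_0$,*
$$\|f_t-f^*\|\le1/R\qquad\text{for all }t\ge R^{26}T.$$

A profile $x$ is a *Wardrop equilibrium* if it is the law of a randomized choice that assigns almost every type $\theta$ to arms maximizing $Q_i(\theta,x_i)$. Call a family of indices $I_\beta$ *optimistic* if $I_\beta(w,N)\ge(w-1)/N$ for $N\ge1$, and $I_\beta(w,N)\to1$ as $\beta\to1$ for each fixed $(w,N)$. UCB with $A=\log T$ and the Gittins index with $\delta=\beta$ are both optimistic.

**COROLLARY 1.** *Fix a game whose rewards are strictly decreasing in the load. Let $I_\beta$ be optimistic, let $K_\beta\to\infty$, and suppose that $A_\beta,K_\beta\le T^{2^{-n-11}}$ for $\beta$ near one. Then the Wardrop equilibrium $f^W$ is unique, and*
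$$\lim_{\beta\to1}\ \sup_{\mu_0}\ \sup_{t\ge T^2}\|f_t-f^W\|=0.$$

### 6.1. The maximum principle

We need three lemmas about a single agent, proved in Appendix A.1. The first two concern a newborn in any environment. For a given arm, let $\bar p(N)$ be the average of the success probabilities at her first $N$ pulls.

**LEMMA 1.** *There is an absolute constant $\gamma_0>0$ such that the following holds for $\gamma\le\min\{\gamma_0,1/(4A)\}$. With probability at least $1-\gamma$, we have $|I_j(N)-\bar p(N)|\le\gamma$ at every count $N\ge\gamma^{-3}$ that arm $j$ reaches. The same holds for $I_j^p$, with $\bar p=p$.*

**LEMMA 2.** *Fix a time and a stage $(k,j)$. The probability that the pull at that time is made in that stage, with the index before the pull less than $\lambda_{j,k}+\varepsilon$, is at most $K\varepsilon$.*

For the rest of this subsection, assume the hypotheses of Theorem 2. Constants in $O(\cdot)$ are absolute.

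Consider a randomly chosen agent alive at time $t$, and let $b$ be her birth time, with $b=0$ for the initial population. Then $\mathbb P(b=s)=(1-\beta)\beta^{t-s}$ for $1\le s\le t$. Given $b\ge1$, she evolves as a newborn in the environment $f_b,f_{b+1},\dots$. Call $s$ a *transition time* if $s=b$, or if her pulls at times $s-1$ and $s$ belong to different stages.

**LEMMA 3.** *For every $s\le t$, $\mathbb P(b\ge1\text{ and }s\text{ is a transition time})\le R^{-300}$.*

The next lemma is the central step. It says that a lower bound on the loads improves on any arm that is in excess demand at that bound. Put $h=R^{-24}$ and $H=\lceil RT\rceil$.

**LEMMA 4.** *Let $y\in[0,1]^n$. Suppose that $f_s\ge y$ coordinatewise for all $s\ge t_*$, and that $D_i(y)\ge y_i+R^{-3}$. Then $f_t(i)\ge y_i+h/4$ for all $t\ge t_*+H$.*

*Proof.* Fix such a $t$. Write $t_0=t-H$, $x_s=f_s(i)$ and $q(\cdot)=Q_i(\theta,\cdot)$.

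*Step 1: Choosing a level.* An agent changes arms at most $J-1$ times in her life. Following one agent and her successive replacements gives
$$\sum_{s=t_0+1}^t|x_s-x_{s-1}|\le J(1+H/T)\le R^4.$$
Given a level $z$, put $\chi_s=\mathbb 1\{x_s<z\}$. Call $s$ *low* if $\chi_s=1$ and *high* otherwise. Call $s\in(t_0,t]$ a *crossing* if $\chi_s\ne\chi_{s-1}$. The integral over $z$ of the number of crossings equals the sum above. We can therefore fix $z\in[y_i+h/2,\,y_i+h]$ with at most $R^{29}$ crossings.

*Step 2: Reduction to one agent.* Since $(z-x_s)_+=\chi_s(z-x_s)$, we have
$$(z-x_s)_+\le\beta(z-x_{s-1})_++\chi_s\big[(1-\beta)z-(x_s-\beta x_{s-1})\big].$$
Let $X_s$ indicate that the agent alive at $t$ pulled arm $i$ at time $s$, with $X_s=0$ for $s<b$. Survival is independent of play, so $\mathbb EX_s=\beta^{t-s}x_s$. Iterating the last inequality gives
$$(z-x_t)_+\le\beta^H+\mathbb E\big[z\chi_b\mathbb 1\{b>t_0\}-Y\big],\qquad Y=\sum_{s=t_0+1}^t\chi_s(X_s-X_{s-1}).\tag{4}$$
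Always $Y\ge-J$. If $b>t_0$, then $Y$ is a sum over the nonempty stages of arm $i$ begun by time $t$. A stage occupying the times $[s,s')$ *begins* at $s$ and *ends* at $s'$. It contributes $\chi_s-\chi_{s'}$, where $\chi_{s'}$ is read as zero if $s'>t$.

*Step 3: Exceptional agents.* Put $\gamma=R^{-60}$, $N_0=\gamma^{-3}$ and $N_1=\gamma^{-4}$. Call the agent *exceptional* if $b\le t_0$, or if $b>t_0$ and one of the following holds.

- (a) A transition time in $(t_0,t]$ lies within $N_1$ of a crossing or of $t$.
- (b) The estimate of Lemma 1 fails for arm $i$.
- (c) Arm $i$ has a threshold in $[q(z)-\gamma,\,q(z)+2\gamma]$, or two thresholds in $[q(z),\,q(y_i)+\gamma]$.
- (d) At some crossing she pulls arm $i$, and its index exceeds the current threshold by less than $2\gamma$.

We have $\mathbb P(b\le t_0)=\beta^H\le\exp(-R)$. By Lemma 3, (a) has probability $O(R^{29}N_1R^{-300})=O(R^{-31})$. Event (b) has probability at most $\gamma$. By independence of the thresholds, (c) has probability at most $3K\gamma+K^2(Lh+\gamma)^2=O(R^{-44})$. By Lemma 2, (d) has probability at most $2R^{29}K^2\gamma$. In total,
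$$\mathbb P(\text{exceptional})=O(R^{-29}).\tag{5}$$

*Step 4: No stage contributes negatively.* Suppose that the agent is not exceptional. By (c), the threshold $\lambda$ of a stage of arm $i$ satisfies either $\lambda<q(z)-\gamma$ or $\lambda>q(z)+2\gamma$. Call the stage *tolerant* in the first case and *demanding* in the second.

*A tolerant stage that contains a high time cannot end at a low time $s'\le t$.* Suppose that it does. Let $s$ be its beginning and $c$ the last crossing up to $s'$. Then $c>s$, so (a) gives $s+N_1<c<s'$.

Let $I,\bar p$ be the index and average success probability before the pull at $c$, and let $I',\bar p'$ be their values at $s'$. All pulls in between occur at low times, so $\bar p'\ge\min\{\bar p,q(z)\}$. By (b) and then (d),
$$I'\ge\min\{I-2\gamma,\ q(z)-\gamma\}\ge\lambda.$$
So the stage does not end at $s'$, a contradiction.

*A demanding stage that begins at a high time $s$ cannot end at a low time $s'\le t$.* Suppose that it does. By (a), the times $s,\dots,s+N_1$ are all high, so the stage is still running at $s+N_1$.

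Every success probability on arm $i$ is at most $q(y_i)$. By (b), the index is therefore at most $q(y_i)+\gamma$ at all counts from $N_0$ onward. In particular $\lambda\le q(y_i)+\gamma$. By (c), every higher threshold of arm $i$ exceeds $q(y_i)+\gamma$, so the earlier stages made at most $N_0$ pulls of arm $i$ in total.

The next $N_1$ pulls occurred at high times. At time $s+N_1$ we thus have $\bar p\le q(z)+N_0/N_1=q(z)+\gamma$. The index is then at most $q(z)+2\gamma<\lambda$, a contradiction.

Together, the two claims show that every contribution to $Y$ is nonnegative.

*Step 5: Newborns contribute positively.* Put $\gamma_1=R^{-6}$, $M=\gamma_1^{-3}$, $p_j=Q_j(\theta,y_j)$ and $p'=q(y_i+h)$. Let $G$ be the event that all of the following hold:

- The final arm in the environment frozen at $y$ is $i$.
- For all $N\ge M$, $|I_j^{p_j}(N)-p_j|\le\gamma_1$ for every $j$, and $|I_i^{p'}(N)-p'|\le\gamma_1$.
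- No threshold of any arm $j$ lies within $2\gamma_1$ of $p_j$.
- None of $U_{i,1},\dots,U_{i,M}$ lies in $(p',p_i]$.

This event depends only on a newborn's type, thresholds and uniform variables. Its probability does not depend on $b>t_0$, and is at least
$$D_i(y)-(n+1)\gamma_1-4nK\gamma_1-MLh\ \ge\ y_i+R^{-3}-7R^{-4}\ \ge\ z.\tag{6}$$

Suppose that $G$ holds, that $b$ is low, and that the agent is not exceptional. Let $\sigma$ be the final stage in the environment frozen at $y$, and let $\lambda$ be its threshold. From count $M$ onward, each path $I_j^{p_j}$ stays on one side of every threshold. So in the frozen environment all stages before $\sigma$ end by age $nM$. Actual success probabilities are no larger, so the same holds for the actual agent.

Since $\sigma$ never ends in the frozen environment, $\lambda\le p_i+\gamma_1$, and hence $\lambda<p_i-2\gamma_1$. As $Lh+\gamma\le\gamma_1$, the stage is tolerant. The path $I_i^{p'}$ agrees with $I_i^{p_i}$ up to count $M$, and is at least $p_i-2\gamma_1$ afterwards. It therefore never falls below $\lambda$. So the actual agent cannot pass $\sigma$ while all her pulls have been at low times.

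By (a), the times $b,\dots,b+N_1$ are low and precede $t$. Since $nM\le N_1$, stage $\sigma$ begins at a low time. If it ends, it contains a high time, so by Step 4 it does not end at a low time up to $t$. Its contribution to $Y$ is 1.

We have shown that $Y\ge\chi_b\mathbb 1_G$ for agents who are not exceptional. Substituting this into (4), and using (5) and (6),
$$(z-x_t)_+\le\beta^H+(J+1)\,\mathbb P(\text{exceptional})=O(R^{-27}).$$
For $R_0$ large, this is at most $h/4$. □

*Proof of Theorem 2.* Start with $y=0$ and $t_*=0$. While some arm satisfies $D_i(y)\ge y_i+R^{-3}$, take the first such arm, add $h/4$ to $y_i$, and add $H$ to $t_*$. By Lemma 4, every trajectory satisfies $f_t\ge y$ for $t\ge t_*$ throughout this procedure.

Since $\sum_iy_i\le1$, the procedure stops within $4/h$ rounds, with $t_*\le R^{26}T$. At that point $D_i(y)-y_i<R^{-3}$ for all $i$. Using $\sum_iD_i(y)=1$, we obtain
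$$\|f_t-y\|=1-\sum_iy_i\le R^{-2}\quad(t\ge t_*),\qquad\|D(y)-y\|\le2R^{-2}.\tag{7}$$
The vector $y$ does not depend on the trajectory, so (7) applies also to the constant trajectory $f^*$. The triangle inequality completes the proof. □

### 6.2. Exact convergence

Now assume the hypotheses of Theorem 1. Constants may depend on the game and the policy, but not on $\beta$. It remains to exclude small persistent oscillations. For this we show that, near a frozen environment, almost all of an agent's sensitivity to the loads comes from her first few pulls.

Fix $x\in\mathbb R^n$ and $e>0$. Call an environment *close* if each coordinate always lies within $e$ of that of $x$. Put $p_j^\pm=Q_j(\theta,x_j\mp e)$. An agent in a close environment is sandwiched between the two agents with constant success probabilities $p^-$ and $p^+$. Let $a$ be an independent geometric age, as in Proposition 1, and define three events.

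- $\mathcal A_M$: some $U_{j,N}$ with $N\le M$ lies in $(p_j^-,p_j^+]$.
- $\mathcal B$: the two extreme agents differ in their stage at age $a$, or in their final stage.
- $\mathcal S_{M'}$: in every close environment, the agent is in her final stage from age $nM'$ onward.

Outside $\mathcal B$, all close environments give the same arm at age $a$ and the same final arm. Clearly $\mathbb P(\mathcal A_M)\le2nMLe$. The next lemma is proved in Appendix A.2.

**LEMMA 5.** *There are constants $C$ and $\kappa_M$, independent of $x$, $e$ and $\beta$, with $\kappa_M\to0$ and*
$$\mathbb P(\mathcal B)\le Ce,\qquad\mathbb P(\mathcal B\setminus\mathcal A_M)\le\kappa_Me,$$
$$\mathbb P(\mathcal A_M\setminus\mathcal S_{M'})\le CMe\big(M'^{-1/3}+M/M'+e\big).$$

*Proof of Theorem 1.* The first bound shows that $D$ is $2C$-Lipschitz. By (2), the map
$$\Phi(x)=\beta x+(1-\beta)D(x)$$
is then order preserving once $2C(1-\beta)\le\beta$. Its coordinates sum to $\beta\sum_ix_i+1-\beta$. Hence
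$$\|\Phi(x)-\Phi(x')\|\le\sum_i\big[\Phi_i(x\vee x')-\Phi_i(x\wedge x')\big]=\beta\|x-x'\|.\tag{8}$$

Suppose that $\|f_s-f^*\|\le e$ for all $s\ge t_*$, and apply Lemma 5 with $x=f^*$. Write $o(e)$ for a quantity whose norm, divided by $e$, tends to zero as $\beta\to1$ and $e\to0$ jointly, uniformly over trajectories and times. Let $t_1\ge t_*$ be the first time with $\beta^{t_1-t_*}\le e^2$.

Identify arms with unit vectors. For an agent born at $b$ who never regenerates, let $Z_b(a)$ be her arm at age $a$, and $Z_b$ her final arm. Define $Z^*(a)$ and $Z^*$ in the same way for the environment frozen at $f^*$. For $t\ge t_1$,
$$f_t-f^*=\mathbb E\big[Z_{t-a}(a)-Z^*(a);\ a<t-t_*\big]+o(e).$$
Replace the difference in this expectation by $Z_{t-a}-Z^*$. Both differences vanish outside $\mathcal B$, and they agree on $\mathcal S_{M'}\cap\{a\ge nM'\}$. The error is therefore at most
$$4\big[\kappa_Me+\mathbb P(\mathcal A_M\setminus\mathcal S_{M'})+\mathbb P(\mathcal A_M)\,nM'/T\big].$$
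Choosing first $M$ and then $M'$ large shows that this error is $o(e)$. Thus, for $t\ge t_1$,
$$f_t-f^*=g_t+o(e),\qquad g_t=\sum_{b=t_*+1}^t(1-\beta)\beta^{t-b}\big(\mathbb EZ_b-D(f^*)\big).\tag{9}$$
Lemma 5 gives $\|\mathbb EZ_b-D(f^*)\|\le2Ce$, so $\|g_t\|\le2Ce$ and $\|g_{t+1}-g_t\|\le4Ce/T$. By (9), $f_{t+1}-f_t=o(e)$ for $t\ge t_1$.

Next, for $b\ge t_1$, compare $Z_b$ with the final arm in the environment frozen at $f_b$. They agree outside $\mathcal B$. On $\mathcal S_{M'}$ they agree whenever the first $nM'$ outcomes do, and the latter fails with probability at most
$$nM'L\max_{u\le nM'}\|f_{b+u}-f_b\|.$$
For fixed $M'$ this is $o(e)$. The remaining probability is at most $\kappa_Me+\mathbb P(\mathcal A_M\setminus\mathcal S_{M'})$. Choosing $M$ and $M'$ as before, we conclude that for $b>t_1$,
$$\mathbb EZ_b=D(f_b)+o(e)=D(f^*+g_{b-1})+o(e).$$
The definition of $g_t$ now gives
$$g_t=\Phi(f^*+g_{t-1})-\Phi(f^*)+(1-\beta)\,o(e).$$
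By (8) and (9), $\|f_t-f^*\|\le2Ce\beta^{t-t_1}+o(e)$.

So there are $e_0>0$ and $\beta_1<1$ with the following property. For $e\le e_0$ and $\beta\ge\beta_1$, a permanent bound $e$ on $\|f_t-f^*\|$ improves to $e/2$ after a delay that does not depend on the trajectory. Theorem 2 supplies the permanent bound $e_0$, uniformly in $\mu_0$, once $\beta$ is close enough to one. Iterating gives $f_t\to f^*$ uniformly in $\mu_0$.

Finally, coupling agents of age less than $u\le t$ gives
$$d_{TV}(\mu_t,\mu^*)\le\beta^u+uL\max_{t-u\le s\le t}\|f_s-f^*\|.$$
Let $t\to\infty$ and then $u\to\infty$. □

## 7. Finite populations

In the system with $m$ agents, success probabilities are evaluated at the empirical profile $f_t^m$. Start both this system and the mean field model with all agents newborn.

**THEOREM 3.** *Under the hypotheses of Theorem 1, for each $\beta\in[\beta_0,1)$,*
$$\lim_{m\to\infty}\sup_{t\ge0}\mathbb E\|f_t^m-f_t\|=0.$$
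*Under the hypotheses of Theorem 2,*
$$\limsup_{m\to\infty}\ \sup_{t\ge R^{26}T}\mathbb E\|f_t^m-f^*\|\le1/R.$$

*Proof.* We use the auxiliary system of [10, Section 7] over a bounded horizon. Condition on the configuration at time $s$, and let $\tilde f$ be the mean field trajectory started from its empirical measure. Run $m$ independent agents from the same configuration in the environment $\tilde f$. After $u$ steps their empirical profile has mean $\tilde f_u$, and its expected distance from $\tilde f_u$ is at most $\sqrt{n/m}$.

Couple these agents to the actual ones through common regenerations and uniform variables. If $d_u$ is the expected fraction of pairs whose states differ, then $d_0=0$ and $d_{u+1}\le d_u+L(d_u+\sqrt{n/m})$. Therefore
$$\mathbb E\|f^m_{s+u}-\tilde f_u\|\le2(1+L)^u\sqrt{n/m}.\tag{10}$$
The same argument, started from independent newborns, gives this bound for $\mathbb E\|f_u^m-f_u\|$.

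For the first claim, fix $\varepsilon>0$. By Theorem 1, there is $u$ such that every mean field trajectory is within $\varepsilon$ of $f^*$ from time $u$ onward. Use the newborn bound for $t\le u$, and (10) with $s=t-u$ for $t>u$. The limit superior is then at most $2\varepsilon$. For the second claim, use (10) with $u=\lceil R^{26}T\rceil$ and apply Theorem 2. □

## 8. Conclusion

For rounded index policies, negative externalities of any fixed strength are compatible with the agents' belief in a stationary world, provided that agents live long enough. The belief becomes exactly correct for a fixed policy under I3 and (3). It becomes approximately correct for policies tuned to the lifetime.

Several cases are not covered. We do not treat intermediate lifetimes, and our sufficient lifetime is far larger than those simulated in [10]. We do not treat Thompson sampling, or the age-dependent UCB used in those simulations. Section 4.2 shows that rounding cannot simply be dropped from Theorem 2, but that example violates (3). Whether Theorem 1 holds without rounding remains open.

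## Appendix A: Proofs

### A.1. Lemmas 1, 2 and 3

*Proof of Lemma 1.* The number of wins minus $N\bar p(N)$ is a martingale in the pull count, which we stop if the pulls cease. Each increment lies in a predictable interval of length one. By the Azuma–Hoeffding inequality, the empirical mean differs from $\bar p(N)$ by more than $\gamma/2$ at some $N\ge\gamma^{-3}$ with probability at most
$$\sum_{N\ge\gamma^{-3}}2\exp(-N\gamma^2/2).$$
For small $\gamma$ this is at most $\gamma$. At these counts $\sqrt{A/N}\le\gamma/2$, so I2 finishes the proof. □

*Proof of Lemma 2.* Consider a copy of the agent who never leaves stage $(k,j)$ once she reaches it. Her index $I$ on arm $j$ at the given time is independent of $\lambda_{j,k}$. On the event in question the two agents have coincided so far, so $\lambda_{j,k}\in(I-\varepsilon,I]$. The threshold has density at most $K$. □

*Proof of Lemma 3.* Put $V_0=1$ and $V_{r+1}=R^{614}V_r^2$, so that $V_r=R^{614(2^r-1)}$. Consider the $n$ pull counts just before a transition time $s$. For some $r\in\{0,\dots,n\}$, none of them lies in $[V_r,V_{r+1})$.

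If all counts are below $V_r$, the agent was born fewer than $nV_n$ periods before $s$. This has probability at most $nV_n/T\le R^{-301}$.

Otherwise, let $u<s$ be the time of her last pull of an arm whose count is at least $V_{r+1}$. The other arms have been pulled fewer than $nV_r$ times in total, so there are at most $nV_r$ possible values of $u$. The pull at $u$ ended a stage, because either $u=s-1$ or the next pull was of another arm. By I2, that pull changed the index by at most $4\sqrt{A/V_{r+1}}$. Lemma 2 bounds the total probability of this case by
$$\sum_{r=0}^nnV_r\cdot J\cdot4K\sqrt{A/V_{r+1}}=O(R^{-301}).\qquad\square$$

### A.2. Lemma 5

*The influence of late pulls.* Fix $\theta$ and an arm, and write $p=p^-$ and $\Delta=p^+-p^-\le2Le$. Let $\underline I^\pm(u)=\inf_{N\le u}I^{p^\pm}(N)$ for $u\le\infty$, and put
$$\pi_M(p)=\mathbb P\Big(\inf_NI^p(N)<\min_{N\le M}I^p(N)\Big).$$
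For finite $u$, let $N^*$ be the first count at which $\underline I^-(u)$ is attained. Outside $\mathcal A_M$, the two minima agree if $N^*\le M$. If $N^*>M$, then by I3 their difference is at most $B/N^*$ times the number of extra wins of the upper path by count $N^*$.

Given the outcomes of the lower path, each of its losses is an extra win with probability $\Delta/(1-p)$. Let $l_N$ be the number of these losses by count $N$. Doob's inequality for the reverse martingale $l_N/N$ gives $\mathbb E\sup_N(l_N/N)^2\le4(1-p)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\underline I^+(u)-\underline I^-(u);\ \mathcal A_M^c\big]\le\frac{B\Delta}{1-p}\,\mathbb E\Big[\sup_N\frac{l_N}N;\ N^*>M\Big]\le2B\Delta\sqrt{\frac{\pi_M(p)}{1-p}}.\tag{11}$$
Bounded convergence extends the final bound to $u=\infty$.

*Decay of $\pi_M$.* We claim that $\pi_M\to0$ uniformly on compact subsets of $(0,1)$. Fix $p\in(0,1)$ and $\varepsilon>0$. By the law of the iterated logarithm and I2, almost surely $I^p(N)<p$ for some $N$. Hence there are $M_1$ and $\gamma\in(0,\varepsilon)$, small enough for Lemma 1, such that
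$$\mathbb P\Big(\min_{N\le M_1}I^p(N)<p-2\gamma\Big)>1-\varepsilon.$$
The law of the first $M_1$ outcomes is continuous in $p$. So for all $p'$ near $p$, we have $\min_{N\le M_1}I^{p'}(N)<p'-\gamma$ with probability greater than $1-\varepsilon$. Lemma 1 then gives $\pi_M(p')\le2\varepsilon$ for $M\ge\max\{M_1,\gamma^{-3}\}$. Compactness proves the claim.

By (3) and dominated convergence, it follows that
$$\rho_M=\sum_j\int\frac{\sup_v\pi_M(Q_j(\theta,v))^{1/2}}{(1-Q_j(\theta,0))^{1/2}}\,dW$$
is finite for all $M\ge0$ and tends to zero.

*The first two bounds.* If the final stages differ, some threshold of some arm $j$ lies in $(\underline I_j^-(\infty),\underline I_j^+(\infty)]$. If the stages at age $a$ differ, then $\tau_\sigma^-\le a<\tau_\sigma^+$ for some $\sigma$. Given everything except $a$, (1) shows that the latter event has probability
$$\beta^{\tau_\sigma^-}-\beta^{\tau_\sigma^+}\le\sum_j\big(\beta^{\nu_{j,k_j}^-}-\beta^{\nu_{j,k_j}^+}\big).$$
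The $j$th term is the conditional probability that $\lambda_{j,k_j}\in(\underline I_j^-(a),\underline I_j^+(a)]$.

Thresholds have density at most $K$ and are independent of $\theta$, $a$ and the uniform variables. So (11) gives
$$\mathbb P(\mathcal B\setminus\mathcal A_M)\le8JKBL\rho_Me.$$
This is the second bound. The first is the case $M=0$.

*The third bound.* Condition on $\theta$ and the first $M$ uniform variables of every arm, which determine $\mathcal A_M$. Put $\gamma=M'^{-1/3}$. After enlarging $C$, we may assume that Lemma 1 applies to $\gamma$.

The first $M$ outcomes affect an empirical mean at counts $N\ge M'$ by at most $M/M'$. By the proof of Lemma 1, except with conditional probability $2n\gamma$, both extreme paths of every arm $j$ stay within $r=\gamma+M/M'+2Le$ of $p_j^-$ from count $M'$ onward. Except with probability $2nKr$, no threshold lies in these ranges.

In that case every finite $\nu_{j,k}$ is at most $M'$ in every close environment, so $\mathcal S_{M'}$ holds. Multiplying by $\mathbb P(\mathcal A_M)\le2nMLe$ completes the proof. □

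### A.3. Corollary 1

Apply (7) with $R=\lfloor T^{2^{-n-10}}\rfloor$, noting that $R^{26}T\le T^2$. We obtain vectors $y_\beta$ such that $\|D(y_\beta)-y_\beta\|\to0$, and $\|f_t-y_\beta\|\to0$ uniformly over $\mu_0$ and $t\ge T^2$. Here $D$ depends on $\beta$ through the policy.

By I2, $\inf_NI_\beta^p(N)\le p$ almost surely. This infimum also tends to $p$ in probability, uniformly in $p$. Indeed, optimism and Hoeffding's inequality control all counts above a large constant, and the finitely many remaining index values tend to one.

The final arm maximizes the rounded value of this infimum, and $K_\beta\to\infty$. Hence its conditional law $\phi_\beta(\theta)$, in the environment frozen at $y_\beta$, satisfies
$$\int\Big[\max_jQ_j(\theta,y_{\beta,j})-\sum_i\phi_{\beta,i}(\theta)Q_i(\theta,y_{\beta,i})\Big]dW\to0.$$
Any sequence $\beta\to1$ has a subsequence along which $y_\beta\to x$ and $\phi_\beta\to\phi$ weakly in $L^2(W)$. Then $\int\phi\,dW=x$, and $\phi$ uses only arms that are optimal at $x$. So $x$ is a Wardrop equilibrium.

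Uniqueness is standard; see [14] for related results. Suppose that $x\ne x'$ are equilibria, and let $S=\{i:x_i<x'_i\}$. By strict monotonicity, a type with an optimal arm in $S$ at $x'$ has all its optimal arms in $S$ at $x$. Thus $\sum_{i\in S}x_i\ge\sum_{i\in S}x'_i$, a contradiction. Therefore $y_\beta\to f^W$. □

### A.4. The Gittins index

Let $p$ have the posterior law $\mathrm{Beta}(w+1,N-w+1)$, with mean $\hat p$. The index is
$$I=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}\delta^tp}{\mathbb E\sum_{t<\tau}\delta^t}\ \ge\ \hat p,$$
where $\tau$ ranges over stopping times of the future outcomes. We use three known facts. The index is nondecreasing in $w$ for fixed $N$ [18]. It tends to one as $\delta\to1$ for fixed $(w,N)$ [11]. The $\mathrm{Beta}(\alpha,\alpha')$ law is sub-Gaussian with variance proxy $1/(4(\alpha+\alpha'+1))$ [13].

For $N\ge1$, the last fact gives $\mathbb E(p-\hat p-v)_+\le\exp(-2Nv^2)/(4Nv)$. Take $v=\sqrt{c/N}$, where $c=1+\log\frac1{1-\delta}$. For every $\tau$,
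$$\mathbb E\sum_{t<\tau}\delta^t(p-\hat p-v)\le-v+\frac{\exp(-2c)}{4Nv(1-\delta)}\le0.$$
So $I\le\hat p+\sqrt{c/N}$. Since $|\hat p-w/N|\le1/N$, condition I2 holds with $A=4c$, and $I\ge(w-1)/N$.

The posterior mean moves by at most $t/N$ in $t$ further pulls. Hence $I-\hat p\le\sum_t\delta^tt/N\le(1-\delta)^{-2}/N$, which gives I3. □
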